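# How Many Subjects Replace Registration? A Sharp Identifiability Threshold for Generic Unaligned Low-Rank Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor partial least squares needs voxel correspondence across subjects, and lesion images do not supply it. We ask whether a large cohort can substitute for the correspondence. Suppose that the registered images would follow an exact rank-$R$ trilinear model with $C$ channels. Each subject is then warped arbitrarily, with voxels keeping their weights, and only the distribution of its voxel features is observed. We prove that, at every rank $R\ge 2C$, finitely many such distributions identify the subject scores and channel loadings of a generic model, up to the usual indeterminacies. They also determine all inner products between the registered images. For fixed $C$ and $R\to\infty$, the number of subjects required is

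$$(1+o(1))\,\frac{\binom{R+k}{k}}{\max\left\{C,\ \binom{C+k}{k}-1-R\right\}},$$

where $k$ is the least integer with $\binom{C+k}{k}>R+1$. This is asymptotic to $2\cdot4^R/\sqrt{\pi R}$ for one channel and equals $\exp(\Theta(R^{1/C}\log R))$ for $C\ge2$. The lower bound concerns entire distributions: for generic models whose spatial loadings have a smooth positive density inside a smooth convex body, we construct other models with exactly the same data. For such models, even noiseless training responses fail to determine a new subject's response, up to a cohort size with the same logarithmic asymptotics.

**Keywords:** registration-free, tensor partial least squares, identifiability, unaligned tensors, multiparametric MRI, tomography with unknown views

## 1. Introduction

A multilinear model assigns one loading to each voxel and reuses it in every subject. Faes and Amir Haeri [1] point out that this fails for lesions, whose voxels have no common index. They replace the estimands of N-PLS [2] and HOPLS [3] by a new one, built on transport to a learned template. Their representation is exactly invariant to isometries, and its feature-only part is invariant to every warp. Their identifiability statement assumes that voxel features cluster around well-separated atoms.

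A prior question remains. Suppose a low-rank tensor does underlie the images, and only the correspondence has been lost. Is the original multilinear estimand lost with it? Without separated atoms, a voxel's $C$ intensities do not reveal its $R>C$ loadings, so one cannot expect to match voxels. Kruskal's theorem [4] does not apply, because no tensor is observed.

**Subjects in place of correspondence.** Each subject's feature distribution is a $C$-dimensional projection of one unknown distribution on $\mathbb R^R$. The direction of projection encodes that subject's scores. Projections of a common distribution satisfy consistency relations, and enough subjects generate enough relations to fix the directions. We determine how many are needed, including the leading constant.

**Contributions.** All results concern the exact trilinear model of Section 3, with $R\ge2C$ and generic parameters.

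1. *Identifiability at arbitrarily large rank.* An explicit number of feature distributions determines the scores, the channel loadings and the Gram array of the registered images (Theorem 2, Corollary 1).
2. *Exact non-identifiability.* For smooth loading densities with smooth convex support, a shortage of consistency relations yields a continuum of models with identical feature distributions (Theorem 3).
3. *A sharp threshold.* For fixed $C$ and $R\to\infty$, the necessary and sufficient cohort sizes agree up to a factor $1+o(1)$ (Theorem 1).
4. *A limit on supervision.* For the same densities, training responses do not remove the superpolynomial cost (Proposition 1).

## 2. Related work

### 2.1. Tensors with an unaligned mode

PARAFAC2 is the classical model for an unaligned mode. It retains each subject's second moments, and its classical uniqueness theory assumes linearly independent channel loadings, so $R\le C$ [5, 6]. Second moments cannot determine $R$ scores once $R>C(C+1)/2$. We use moments whose order grows with the rank. Tang, Kolda and Zhang [7] treat a different kind of misalignment, in which subjects are sampled at different but known positions.

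### 2.2. Unlabeled and warped low-rank data

Yao, Peng and Tsakiris [8] show that a generic rank-deficient matrix is determined, up to a common row permutation, after its columns are permuted independently. They also encode the data by power sums. In our terms, they have one channel, and both the true and the competing loading distributions are uniform on $m$ points. Then $R+1$ exactly observed subjects suffice. Our threshold shows that the answer changes to about $4^R$ when this finite atomic structure is not assumed.

Chakraborty and Panaretos [9] prove that monotone registration of curves is identifiable at rank one and can fail at rank two. Their warps do not preserve weights, whereas ours do, as in [1].

### 2.3. Tomography with unknown views

Recovering unknown projection directions from moments goes back to Goncharov [10], who used seven projections in the plane. See also Basu and Bresler [11], and Panaretos [12] for a statistical treatment in three dimensions. We borrow this idea. Those works concern dimensions two and three. We know of no earlier determination of the number of views in growing dimension.

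Several of our tools have precedents. Lemmas 1 and 2 together form an analogue, for diagonal rescalings, of Green's hyperplane restriction theorem [13]. Counting the dimension removed by each new experiment follows Sontag [14]. Lemma 3 uses a weighted form of the Schwartz–Zippel bound for varieties [15], and Lemma 7 uses averaged Taylor polynomials [16].

## 3. Model

### 3.1. Samples as unaligned measures

The unobserved registered image of subject $n=1,\dots,N$ is

$$X_n(x)=\sum_{r=1}^R t_{nr}\,a_r(x)\,b_r=M_n\,a(x),\qquad M_n=B\operatorname{diag}(t_n),\qquad x\in[0,1]^d. \tag{1}$$

The spatial loadings $a=(a_1,\dots,a_R)$ are bounded and measurable. The channel loadings $b_r\in\mathbb R^C$ are the columns of $B$. The scores $t_n\in\mathbb R^R$ are the rows of $T$. When $C=1$ we fix $B=(1,\dots,1)$.

A warp moves voxels while preserving their features and weights. We observe the feature distribution, which no warp changes:

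$$\mu_n=(M_n)_\#\rho. \tag{2}$$

Here $\#$ denotes pushforward, and $\rho$ is the law of $a(x)$ for uniform $x$. Every compactly supported probability measure on $\mathbb R^R$ arises as such a $\rho$. A *model* is a triple $(B,T,\rho)$, all of it unknown. The rank $R$ is known.

### 3.2. The registered estimand

Put $\Phi=\int aa^\top d\rho$. The registered Gram array is

$$\Gamma_{nn'}=\int X_n(x)X_{n'}(x)^\top dx=M_n\Phi M_{n'}^\top. \tag{3}$$

For $n\neq n'$, computing this integral directly requires registration. The array determines the registered images up to one common linear isometry of the spatial mode. Together with the responses, it therefore determines the scores and predictions of N-PLS and HOPLS wherever those are uniquely defined.

For example, let $(\sigma^2,w)$ be the leading eigenpair of $\sum_{n,n'}Y_nY_{n'}\Gamma_{nn'}$, summed over training subjects with centered responses. The first N-PLS score of any subject $i$ is $\sigma^{-1}\sum_nY_n\,w^\top\Gamma_{in}w$.

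### 3.3. Identifiability

Let $G$ be the usual group of indeterminacies of (1). For $C\ge2$ it permutes components and rescales the columns of $B$ and $T$, with the compensating change in $a$, so $\dim G=2R$. For $C=1$ it is $\mathrm{GL}_R$, so $\dim G=R^2$.

Encode the moments of $\rho$ by the forms $F_j(u)=\int\langle u,a\rangle^j\,d\rho(a)$.

**Definition 1.** A model is *identifiable* if every rank-$R$ model with the same $\mu_1,\dots,\mu_N$ has the same $(B,T,\Phi)$ up to $G$. A property holds *generically* if it holds wherever some fixed nonzero polynomial in $B$, $T$ and finitely many moments of $\rho$ does not vanish. Let $N^*(R,C)$ be the least integer such that identifiability holds generically for every $N\ge N^*(R,C)$.

Only the true model is required to be generic. Its competitors are arbitrary.

## 4. Theoretical guarantees

Throughout, $R\ge2C$. Define

$$s_j=\binom{C+j-1}{j},\qquad h_j=\binom{R+j-1}{j},\qquad g_j=\binom{R-C+j}{j},\qquad p_j=\binom{C+j}{j}-1.$$

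Thus $s_j$ and $h_j$ count the moments of order $j$ of $\mu_n$ and of $\rho$, and $p_j=s_1+\dots+s_j$. Let $k$ be the least integer with $p_k>R$, and put $c=p_k-R$. Then $k\ge2$ and $1\le c\le s_k$.

**Theorem 1 (Sharp threshold).** *Fix $C\ge1$. As $R\to\infty$,*

$$N^*(R,C)=(1+o(1))\,\Lambda,\qquad \Lambda=\frac{\binom{R+k}{k}}{\max\{C,c\}}. \tag{4}$$

*More precisely, the following hold for each $\varepsilon\in(0,1)$ and all large $R$.*

- *If $N\ge(1+\varepsilon)\Lambda$, a generic model is identifiable from the moments of the $\mu_n$ of order at most $k+1$.*
- *If $R^2<N\le(1-\varepsilon)\Lambda$, the non-identifiability conclusion of Theorem 3(a) holds.*

For $C=1$ we have $k=R+1$, and for fixed $C\ge2$ we have $k\sim(C!\,R)^{1/C}$. Stirling's formula gives

$$N^*(R,1)\sim\frac{2\cdot4^R}{\sqrt{\pi R}},\qquad \log N^*(R,C)\sim\Big(1-\frac1C\Big)(C!\,R)^{1/C}\log R\quad(C\ge2).$$

The next two theorems are non-asymptotic.

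**Theorem 2 (Explicit identifiability).** *Let $P=\binom{R+k}{k}-1+(C-2)R$ if $C\ge2$, and $P=\binom{2R+1}{R}-1-R^2$ if $C=1$. A generic model is identifiable from moments of order at most $k$ whenever*

$$N\ge P+1-(c-1)\lceil g_k/c\rceil .$$

Call $\rho$ *diffuse* if it has a $C^\infty$ density that is positive on the interior of a convex body with $C^1$ boundary and zero elsewhere. Put

$$\Delta(N)=\sum_{j\ge1}(Ns_j-g_j)_+ .$$

The sum is finite because $g_j/s_j$ increases to infinity.

**Theorem 3 (Exact non-identifiability).** *The following hold for a generic model with diffuse $\rho$.*

*(a) If $\Delta(N)<(N-R)R$, there is a continuum of models with the same $B$ and the same $\mu_1,\dots,\mu_N$ whose score matrices have pairwise different column spaces.*

*(b) If $C\ge2$ and $\Delta(N)<(N-1)R$, the model is not identifiable.*

*In either case $N^*(R,C)>N$.*

Table 1 shows the effect of additional channels at a moderate rank.

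| Channels $C$ | Moment order $k$ | Lower bound | Upper bound |
|---|---|---|---|
| 1 | 17 | $1.10\times10^9$ | $1.17\times10^9$ |
| 2 | 5 | 3,872 | 11,628 |
| 3 | 3 | 170 | 611 |
| 4 | 3 | 31 | 559 |

*Table 1: Bounds on $N^*(16,C)$ from Theorems 2 and 3.*

The last two results concern supervised prediction.

**Corollary 1 (Registered PLS without registration).** *Let $N$ satisfy the sufficient condition of Theorem 1 or Theorem 2. For a generic model, $\Gamma$ is given by a fixed rational function of the moments of the $\mu_n$ of order at most $k+1$. Given $m$ independent voxels per subject, plugging in empirical moments estimates $\Gamma$ with error $O_p(m^{-1/2})$, for a fixed model and $m\to\infty$. The same rate holds for any PLS output that is differentiable in $\Gamma$ at the true value.*

**Proposition 1 (Responses do not remove the barrier).** *Let $k'$ be the least integer with $p_{k'}\ge R$, and let $N\le g_{k'}/s_{k'}$. For a generic model with diffuse $\rho$, there is a curve of models through it with constant $B$, $t_1,\dots,t_{N-1}$ and $\mu_1,\dots,\mu_N$, along which $\langle\beta,t_N\rangle$ varies for every $\beta$ outside a hyperplane.*

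Here $k'\in\{k-1,k\}$, so $\log(g_{k'}/s_{k'})\sim\log N^*$ for fixed $C$. With registration, $R$ training subjects with independent scores determine any noiseless linear response $Y_n=\langle\beta,t_n\rangle$. From feature distributions, superpolynomially many can fail to do so, even if $\beta$ and all training scores are revealed.

Full proofs are in Appendix A.

## 5. Discussion

**Positioning.** Losing the correspondence does not destroy a generic multilinear estimand. It imposes a cost in subjects, and that cost depends strongly on the number of channels. The lower bound also supports the use of within-subject geometry in [1]. At high rank and ordinary cohort sizes, a method needs information or assumptions beyond the feature distributions.

**Caveats and limitations.** We give no efficient algorithm, and the constant in Corollary 1 depends on the model. The rank is exact, and warps that change voxel weights are not covered.

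The upper bounds apply to smooth and rough spatial loadings alike, whenever their moments are generic. The lower bounds use diffuse $\rho$, which for $R>d$ corresponds to rough loadings. A quantitative smoothness assumption could lower the threshold, as finite atomic structure does in [8].

## 6. Conclusion

In a generic trilinear model with $R\ge2C$, enough unaligned subjects determine the scores and all registered inner products. For a fixed number of channels and growing rank, (4) gives the required number up to a factor $1+o(1)$. Stable and efficient recovery near this threshold remains open.

## Appendix A. Full proofs

### A.1. Setup and notation

Sections A.1–A.4 work over $\mathbb C$. Let $S_j$ be the space of forms of degree $j$ in $z\in\mathbb C^C$, so $\dim S_j=s_j$. Identify $b_r$ with the linear form $b_r^\top z$, and write $b^\alpha=\prod_r b_r^{\alpha_r}\in S_{|\alpha|}$. Say that $B$ is in *general position* if any $C$ of its columns are linearly independent.

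Fix $\ell\ge k$ and write $F=F_1+\dots+F_\ell=\sum_\alpha F_\alpha u^\alpha$. Let $\Theta$ be the affine space of pairs $\theta=(B,F)$, with $B$ fixed when $C=1$. By (2), the order-$j$ moments of $\mu_n$ are encoded by $F_j(M_n^\top z)$. So the moments of $\mu_n$ up to order $\ell$ are $y_n=f_\theta(t_n)$, where

$$f_\theta(t)=\sum_{1\le|\alpha|\le\ell}F_\alpha\,t^\alpha\,b^\alpha\ \in\ S:=S_1\oplus\dots\oplus S_\ell. \tag{5}$$

Let $V_\theta$ be the closure of $f_\theta(\mathbb C^R)$. The complexified group $G$ acts on $(\theta,T)$ and preserves the $y_n$ and $V_\theta$.

Put $P=\dim\Theta-\dim G$. For $\ell=k$ this is the number in Theorem 2. Define $d_N$ by requiring that the map $(\theta,t_1,\dots,t_N)\mapsto(y_1,\dots,y_N)$ have generic Jacobian rank $NR+d_N$. In particular $d_0=0$.

We use a standard consequence of Chevalley's theorem. A set defined by a first-order polynomial condition over $\mathbb Q$ is constructible. It either lies in a hypersurface defined over $\mathbb Q$, or it contains the complement of one, and hence every point with algebraically independent coordinates.

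### A.2. Restricting forms to a subject

**Lemma 1.** *If $B$ is in general position and $\lambda$ is a nonzero functional on $S_j$, then $\lambda(b^\alpha)\ne0$ for at least $g_j$ exponents of degree $j$. Hence any set of more than $h_j-g_j$ exponents gives products $b^\alpha$ that span $S_j$.*

*Proof.* We use induction on $R+j$, allowing any $R\ge C$. If $j=0$ or $R=C$, the $b^\alpha$ form a basis and $g_j=1$.

Otherwise choose $r$ such that $\lambda(b_r\,\cdot)$ is nonzero on $S_{j-1}$. This is possible because the $b_r$ span $S_1$. By induction, at least $\binom{R-C+j-1}{j-1}$ exponents with $\alpha_r\ge1$ give a nonzero value. Deleting column $r$, so do at least $\binom{R-1-C+j}{j}$ exponents with $\alpha_r=0$. These two numbers sum to $g_j$. ∎

**Lemma 2.** *Let $(v_\alpha)_{\alpha\in A}$ be vectors indexed by a finite set of exponents, and let $W\subseteq\mathbb C^A$ have dimension $D$. Suppose that any $D$ of the vectors span a space of dimension at least $\omega$. Then for generic $t$ the map $x\mapsto\sum_\alpha x_\alpha t^\alpha v_\alpha$ has rank at least $\omega$ on $W$.*

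*Proof.* Choose $w\in\mathbb Z^R$ such that the weights $\langle w,\alpha\rangle$ are distinct. Gaussian elimination gives a basis of $W$ whose lowest-weight nonzero entries equal 1 and occur at distinct exponents $\alpha^1,\dots,\alpha^D$. Put $t_r=\epsilon^{w_r}$. The image of the $i$th basis vector, divided by $\epsilon^{\langle w,\alpha^i\rangle}$, tends to $v_{\alpha^i}$ as $\epsilon\to0$. The rank is therefore at least $\omega$ for small $\epsilon$, and so for generic $t$. ∎

Let $B$ be in general position, and let $U_j\subseteq S_j$ have codimension $e_j$. Write $r_j(N)$ for the rank, at generic $T$, of the linear map

$$F_j\mapsto\big(F_j(M_n^\top z)\bmod U_j\big)_{n\le N}.$$

If $r_j(N)<g_j$, its kernel has dimension greater than $h_j-g_j$. Lemmas 1 and 2, applied to this kernel, give $r_j(N+1)=r_j(N)+e_j$. Therefore

$$r_j(N)\ge\min\{Ne_j,\ g_j\}. \tag{6}$$

The leading constant in Theorem 1 needs one finer estimate. For $C\ge2$ put

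$$b(\zeta)=(1,\zeta,\dots,\zeta^{C-1}),\qquad s_j'=\binom{C+j-2}{j},\qquad \kappa_j=\frac{17\,C^2j^2\log^2R}{R^2}.$$

**Lemma 3.** *Let $C\ge2$, and let $b_r=b(\zeta_r)$ with distinct $\zeta_r$. A subspace $U\subseteq S_j$ of codimension greater than $s_j'$ contains $b^\alpha$ for at most $\kappa_jh_j$ exponents $\alpha$.*

*Proof.* For a functional $\lambda$ vanishing on $U$, set

$$Q_\lambda(x_1,\dots,x_j)=\lambda\big(b(x_1)\cdots b(x_j)\big).$$

This polynomial is symmetric and has degree at most $C-1$ in each variable. The map $\lambda\mapsto Q_\lambda$ is injective, because the products span $S_j$.

The greatest common divisor of all the $Q_\lambda$ is symmetric or alternating. If it were nonconstant, it would involve every variable. The quotients would then have degree at most $C-2$ in each variable and be all symmetric or all alternating. Such polynomials form a space of dimension at most $s_j'$, which contradicts the hypothesis.

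So the divisor is 1. Fix a nonzero $Q_\lambda$. A generic second one is divisible by none of its irreducible factors. The common zero set of the two is empty or has pure codimension 2, and by Bézout's inequality its degree is at most $(Cj)^2$.

Next, suppose $x_1,\dots,x_j$ are independent discrete random variables whose atoms have mass at most $w$. For every irreducible $Z\subseteq\mathbb C^j$ of codimension $e$,

$$\Pr(x\in Z)\le\deg(Z)\,w^e .$$

This follows by induction on $j$. If $x_1$ is constant on $Z$, taking that value has probability at most $w$, and the codimension drops by one. Otherwise every nonempty slice $\{x_1=\text{const}\}$ has pure codimension $e$ in $\mathbb C^{j-1}$ and degree at most $\deg Z$.

Now draw $(w_1,\dots,w_R)$ uniformly from the simplex, and then draw the $x_i$ independently with $\Pr(x_i=\zeta_r)=w_r$. The vector $\alpha$ of multiplicities is uniform on the $h_j$ exponents, by the Dirichlet integral. Hence the fraction of exponents with $b^\alpha\in U$ is at most $(Cj)^2\,\mathbb E\max_r w_r^2$.

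Finally, $\Pr(w_r>s)\le e^{-s(R-1)}$. Since $R\ge4$, this gives $\Pr(\max_r w_r>4\log R/R)\le R^{-2}$. Thus $\mathbb E\max_r w_r^2\le17\log^2R/R^2$. ∎

For $B$ as in Lemma 3, any set of more than $\kappa_jh_j$ exponents gives products that span at least $e_j-s_j'$ dimensions modulo $U_j$. The argument for (6) now gives

$$r_j(N)\ge\min\{N(e_j-s_j'),\ (1-\kappa_j)h_j\}. \tag{7}$$

### A.3. From Jacobian rank to global identifiability

Call $\theta$ *regular* if it satisfies the following $G$-invariant conditions.

1. When $C\ge2$, the columns of $B$ are pairwise linearly independent, and the matrix $\Phi$ of $F_2$ has no vanishing principal minor.
2. $f_\theta^{-1}(0)=\{0\}$.
3. $f_\theta^{-1}(f_\theta(t))=\{t\}$ for generic $t$.

**Lemma 4.** *A generic $\theta$ is regular. If $\theta$ is regular, then $\dim V_\theta=R$. If $\theta$ and $\theta'$ are regular and $V_\theta=V_{\theta'}$, then $\theta'\in G\theta$.*

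*Proof.* Condition 1 is clearly generic. Fix $B$ in general position. For a set of $q\ge1$ indices, the $b^\alpha$ supported on that set span a subspace of $S$ of dimension

$$\pi(q)=\binom{\min(q,C)+\ell}{\ell}-1>q.$$

The inequality follows from $\ell\ge2$ when $q<C$, and from $p_\ell>R$ when $q\ge C$.

*Condition 2.* If $t$ has support of size $q$, the equation $f_\theta(t)=0$ imposes $\pi(q)$ independent linear conditions on $F$. Such $t$ form a family of dimension $q<\pi(q)$. So a generic $F$ admits none.

*Condition 3.* For $u\ne\mathbf 1=(1,\dots,1)$, let $A(u)=\{\alpha:1\le|\alpha|\le\ell,\ u^\alpha\neq1\}$. The equation $f_\theta(u)=f_\theta(\mathbf 1)$ imposes $\dim\operatorname{span}\{b^\alpha:\alpha\in A(u)\}$ independent linear conditions on $F$.

Partition $\mathbb C^R\setminus\{\mathbf 1\}$ into finitely many irreducible locally closed sets on which $A(u)$ is constant, and consider one of dimension $q$. If $q=0$, there is at least one condition. If $q\ge1$, some $q$ coordinates are algebraically independent on the set. Every exponent supported on those coordinates then belongs to $A(u)$, so there are at least $\pi(q)>q$ conditions.

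Thus for generic $F$ the fiber through $\mathbf 1$ is a single point. The substitution $F_\alpha\mapsto t^\alpha F_\alpha$ gives the same conclusion at any $t$ with nonzero entries. Hence the fiber is a single point for generic $(\theta,t)$.

*Uniqueness.* Let $\theta$ be regular. The coordinates of $f_\theta$ are homogeneous and have no common nontrivial zero, so $f_\theta$ is a finite map. By condition 3 it is birational onto $V_\theta$. It is therefore the normalization of $V_\theta$, and $\dim V_\theta=R$.

If $V_\theta=V_{\theta'}$, uniqueness of normalization gives a polynomial automorphism $L$ of $\mathbb C^R$ with $f_{\theta'}\circ L=f_\theta$. Homogeneity and condition 3 give $L(st)=sL(t)$ for scalars $s$, so $L$ is linear. For $C=1$ this finishes the proof.

For $C\ge2$, put $D_z=\operatorname{diag}(B^\top z)$ and define $D_z'$ likewise. The degree-two components give

$$D_z\Phi D_z=L^\top D_z'\Phi'D_z'L\quad\text{for all }z.$$

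Taking determinants shows that $\prod_r(b_r^\top z)^2$ and $\prod_r(b_r'^\top z)^2$ are proportional. By unique factorization we may act by $G$ to arrange $B'=B$.

Choose $z$ at which only the $r$th of these linear forms vanishes. By condition 1, the kernel of the left side is the $r$th coordinate axis, and the kernel of the right side is its preimage under $L$. So $L$ is diagonal, and a further rescaling makes it the identity. Comparing coefficients of $t^\alpha$ in (5) gives $F'=F$. ∎

**Lemma 5.** *(a) For every $N\ge0$, $d_{N+1}\ge\min\{d_N+1,\,P\}$.*

*(b) Suppose $d_N\ge P$, where $N\ge2$ if $C\ge2$ and $N\ge2R$ if $C=1$. Then a generic model with more than $N$ subjects is identifiable from moments of order at most $\ell$.*

*Proof.* Take $\theta,t_1,t_2,\dots$ with algebraically independent coordinates, and write $\xi=(\theta,t_1,\dots,t_N)$. Let $\mathbb F$ be the algebraic closure of $\mathbb Q(y_1,\dots,y_N)$ in $\mathbb C$. Its transcendence degree is $NR+d_N$. The vector $t_{N+1}$ is algebraically independent over $\mathbb Q(\xi)$. Hence

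$$\text{every variety defined over }\mathbb F\text{ that contains }y_{N+1}\text{ contains }V_\theta. \tag{8}$$

(a) The smallest such variety is irreducible of dimension $R+d_{N+1}-d_N$. By (8), $d_{N+1}\ge d_N$. If equality holds, this variety is $V_\theta$, which is thus defined over $\mathbb F$.

In that case let $\sigma\in\operatorname{Aut}(\mathbb C/\mathbb F)$. Then $\sigma\theta$ is regular, $V_{\sigma\theta}=V_\theta$, and $f_{\sigma\theta}(\sigma t_n)=y_n$ for $n\le N$. Lemma 4 and condition 3 give $\sigma\xi\in G\xi$. These conjugates are Zariski dense in the locus of $\xi$ over $\mathbb F$, which has dimension $\dim\Theta-d_N$. So $\dim\Theta-d_N\le\dim G$, that is, $d_N\ge P$.

(b) Let $(\theta',t_1',t_2',\dots)$ be any competitor with the same moments. Let $T'$ have rows $t_1',\dots,t_N'$. We first normalize by $G$.

- If $C\ge2$, scale one entry of each nonzero column of $B'$ and $T'$ to 1. Then at least $2R$ coordinates are rational, and more than $2R$ are if some column vanishes.
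- If $C=1$, put $T'$ in reduced column echelon form. If its rank is $q$, at most $q(N-q)$ entries remain free. This is at most $R(N-R)$, with strict inequality when $q<R$, because $N\ge2R$.

In both cases $\mathbb Q(\theta',T')$ has transcendence degree at most $P+NR$. It contains $y_1,\dots,y_N$, whose transcendence degree is at least $P+NR$. So equality holds, with two consequences.

First, the coordinates of $\theta'$ lie in $\mathbb F$, so $V_{\theta'}$ is defined over $\mathbb F$. Second, none of the degenerate cases above occurs, and the free coordinates are algebraically independent. A generic $G$-translate of $(\theta',T')$ then has algebraically independent coordinates, so $\theta'$ is regular.

Since $y_{N+1}\in V_{\theta'}$, (8) gives $V_\theta\subseteq V_{\theta'}$. Both are irreducible of dimension $R$, so they coincide. By Lemma 4 we may assume $\theta'=\theta$. Condition 3 then gives $t_n'=t_n$ for every subject.

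For any fixed number of subjects greater than $N$, the parameters admitting an inequivalent competitor form a constructible set over $\mathbb Q$. We have shown that it contains no point with algebraically independent coordinates, so it lies in a hypersurface. Finally, an element of $G$ carrying a generic real pair $(B,T)$ to a real pair is itself real. ∎

For $C\ge2$ and $N\ge2$, the two parts combine to give

$$N^*\le N+(P-d_N)_++1, \tag{9}$$

with identification from moments of order at most $\ell$.

### A.4. Upper bounds

We bound $d_N$ from below at a special model for which the tangent space of $V_\theta$ does not vary.

**Lemma 6.** *Let $C\ge2$. Let $e_1=0$, and let $0\le e_j\le s_j$ be integers with $\sum_{j\le\ell}e_j=p_\ell-R$. There are distinct $\zeta_r$ and subspaces $U_j\subseteq S_j$ of codimension $e_j$ such that, for $b_r=b(\zeta_r)$ and every $N$,*

$$d_N\ge\sum_{j\le\ell}r_j(N).$$

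*Proof.* Choose distinct $\zeta_1,\dots,\zeta_C$, and let $\alpha^r$ be the $r$th unit vector for $r\le C$. Start from $U_1=S_1$ and $U_j=0$ for $j\ge2$.

For $r=C+1,\dots,R$ in turn, pick $j$ with $\dim U_j<s_j-e_j$. Consider the products $b(\zeta)\,b^\nu$, where $\zeta$ is an unused value and $\nu$ has degree $j-1$ and is supported on the first $C$ indices. They span $S_j$. So we can choose $\zeta_r$ and $\nu$ with $b_rb^\nu\notin U_j$. Adjoin this vector to $U_j$ and call its exponent $\alpha^r$. Since $\sum_j(s_j-e_j)=R$, the process ends with the required codimensions.

Take $F=\sum_r u^{\alpha^r}$, so that $f_\theta(t)=\sum_r t^{\alpha^r}b^{\alpha^r}$. The exponent matrix is triangular with unit diagonal. Hence at every $t$ with nonzero entries, the differential of $f_\theta$ has image exactly $U=\bigoplus_jU_j$, of dimension $R$.

Varying $T$ therefore contributes the subspace $U^N$ to the image of the Jacobian. Modulo this subspace, varying $F$ contributes rank $\sum_jr_j(N)$ at generic $T$. The generic rank is at least the rank at this point. ∎

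**Proof of Theorem 2.** Take $\ell=k$. If $C=1$, then $c=1$ and $P\ge2R$. Lemma 5(a) gives $d_P\ge P$, and Lemma 5(b) applies with $N=P$.

If $C\ge2$, take $e_k=c$ and all other $e_j=0$. Put $N_0=\lceil g_k/c\rceil$, which is at least 2 because $g_k>s_k\ge c$. The argument preceding (6) shows that each of the first $N_0$ subjects raises $r_k$ by $c$. So $d_{N_0}\ge cN_0$. Also $d_{N_0}\le P$, because generic fibers contain $G$-orbits of dimension $2R$. Now apply (9). ∎

For fixed $C\ge2$ and $R\to\infty$, we have $k\to\infty$, $k=O(\sqrt R)$ and $p_k\sim R$. For $|j-k|\le2$, the definitions give

$$s_j\sim\frac{CR}{k},\qquad \frac{s_j'}{s_j}=O\Big(\frac1k\Big),\qquad \frac{h_{j}}{h_{j-1}}\sim\frac Rk,\qquad \sum_{i\le j}h_i\sim h_j, \tag{10}$$

$$\frac{g_j}{h_j}=\prod_{i=1}^{C-1}\frac{R-i}{R-i+j}=1-O\Big(\frac kR\Big). \tag{11}$$

In particular $\Lambda\sim h_k/\max\{C,c\}$.

**Proof of the upper bound in Theorem 1.** For $C=1$ this is Theorem 2. Let $C\ge2$. Take $\ell=k$ if $c\ge C$, and $\ell=k+1$ otherwise. Put $e=p_\ell-R$, so that $e\le s_\ell+C$. In both cases (10) gives

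$$\frac{h_\ell}{e}\sim\Lambda,\qquad h_{\ell-1}\sim\frac{Ce}{s_\ell}\,\Lambda=O(\Lambda),\qquad P=h_\ell+(1+o(1))\,h_{\ell-1}.$$

*Case 1: $e\le s_\ell/\sqrt k$.* Use Lemma 6 with $e_\ell=e$, and take $N=\lceil h_\ell/e\rceil$. By (6), $d_N\ge g_\ell$. By (11),

$$P-d_N=O(h_{\ell-1})=O(\Lambda/\sqrt k).$$

*Case 2: $e>s_\ell/\sqrt k$.* Now $e\to\infty$ and $s_\ell'=o(e)$. Use Lemma 6 with $e_{\ell-1}=\lfloor\sqrt e\rfloor$ and $e_\ell=e-e_{\ell-1}$. For large $R$ these values satisfy its hypotheses. Take

$$N=\big\lceil h_\ell/(e_\ell-s_\ell')\big\rceil\sim\Lambda.$$

By (7), $r_\ell(N)\ge h_\ell-\kappa_\ell h_\ell$, and

$$\kappa_\ell h_\ell=O\big(k\log^2R/R\big)\,h_{\ell-1}=o(h_{\ell-1}).$$

Since $e_{\ell-1}\to\infty$ and $h_{\ell-1}=O(N)$, (6) gives $r_{\ell-1}(N)\ge g_{\ell-1}=(1-o(1))h_{\ell-1}$. Hence $P-d_N=o(h_{\ell-1})=o(\Lambda)$.

In both cases (9) gives $N^*\le(1+o(1))\Lambda$, using moments of order at most $\ell\le k+1$. ∎

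**Proof of Corollary 1.** The entries of $\Gamma$ are $G$-invariant polynomials in $(\theta,T)$. Take parameters with algebraically independent coordinates. By the uniqueness proved in Lemma 5(b), every automorphism of $\mathbb C$ that fixes $y_1,\dots,y_N$ also fixes $\Gamma$. So the entries of $\Gamma$ lie in $\mathbb Q(y_1,\dots,y_N)$.

The resulting rational identities hold wherever their denominators do not vanish, which is a generic condition. The features are bounded, so empirical moments have error $O_p(m^{-1/2})$. The delta method gives the remaining claims. ∎

### A.5. Realizing a moment deformation by probability measures

We now work over $\mathbb R$. Matching finitely many moments would not prove non-identifiability. The next lemma matches the distributions themselves.

**Lemma 7.** *Let $\rho$ be diffuse and $\ell\ge2$. Let $M_n(\tau)$ be smooth curves of $C\times R$ matrices of rank $C$, and write $M_n=M_n(0)$. Assume the following.*

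*(i) The map $Q\mapsto(Q(M_n^\top z))_{n\le N}$, on forms of degree $\ell$ in $R$ variables, is onto $S_\ell^N$.*

*(ii) There are smooth curves $F_j^\tau$, for $1\le j<\ell$, starting at the moment forms of $\rho$, such that $F_j^\tau(M_n(\tau)^\top z)$ does not depend on $\tau$.*

*Then for small $\tau$ there is a compactly supported smooth probability density $\rho_\tau$ with $\rho_0=\rho$ and $M_n(\tau)_\#\rho_\tau=(M_n)_\#\rho$ for all $n$.*

*Proof.* Let $\Omega$ be the support of $\rho$, and let $O_n$ be the interior of $M_n\Omega$. Call a family of functions *small in* an open set if its supports lie in a fixed compact subset of that set and it tends to 0 in $C^\infty$ as $\tau\to0$.

*Step 1: match the projections near their boundaries.* By (i), the row spaces of distinct $M_n$ meet only in 0. Indeed, a common nonzero vector would give a linear relation between two restrictions.

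Let $\Sigma_n=\{a\in\Omega:M_na\notin O_n\}$. At each point of $\Sigma_n$, the body $\Omega$ has a normal vector in the row space of $M_n$. The normal direction is unique, so the compact sets $\Sigma_n$ are pairwise disjoint. Choose a smooth partition of unity $\chi_1,\dots,\chi_N\ge0$ with $\chi_n=1$ near $\Sigma_n$.

With $+$ denoting the pseudoinverse, put

$$A_n(\tau)=I+M_n(\tau)^+\big(M_n-M_n(\tau)\big),\qquad \sigma_\tau=\sum_nA_n(\tau)_\#(\chi_n\rho).$$

Then $M_n(\tau)A_n(\tau)=M_n$. For small $\tau$, $\sigma_\tau$ is a probability density, and it tends to $\rho$ in $C^\infty$. Moreover,

$$(M_n)_\#\rho-M_n(\tau)_\#\sigma_\tau=\sum_{i\ne n}\Big[(M_n)_\#-\big(M_n(\tau)A_i(\tau)\big)_\#\Big](\chi_i\rho).$$

For $i\neq n$, the support of $\chi_i\rho$ avoids $\Sigma_n$. So this difference is small in $O_n$.

*Step 2: match the low moments.* Fix smooth functions, supported in a ball inside $\operatorname{int}\Omega$, that are dual to the monomials of degree less than $\ell$. Choose a linear combination $\eta_\tau$ of them such that $\sigma_\tau+\eta_\tau$ has mass 1 and moment forms $F_j^\tau$. Then $\eta_\tau$ is small in $\operatorname{int}\Omega$, and

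$$\delta_n=(M_n)_\#\rho-M_n(\tau)_\#(\sigma_\tau+\eta_\tau)$$

is small in $O_n$. By (ii), $\delta_n$ annihilates all polynomials of degree less than $\ell$.

*Step 3: write the discrepancy as a sum of derivatives.* Fix a smooth probability density $\omega$ with compact support in $O_n$. Put $\pi_s(y',y)=(1-s)y'+sy$. For $|\gamma|=\ell$ define

$$\varphi_{n,\gamma}=(-1)^\ell\frac{\ell}{\gamma!}\int_0^1(1-s)^{\ell-1}\,(\pi_s)_\#\big[(y-y')^\gamma\,\omega(y')\,\delta_n(y)\big]\,ds .$$

Expand a test function at $y'$ by Taylor's formula with integral remainder, and integrate against $\omega(y')\delta_n(y)$. The polynomial part vanishes, leaving

$$\delta_n=\sum_{|\gamma|=\ell}\partial^\gamma\varphi_{n,\gamma}.$$

The $\pi_s$ form a compact family of surjective linear maps, and $O_n$ is convex. Hence each $\varphi_{n,\gamma}$ is small in $O_n$.

*Step 4: correct one projection without changing the others.* There is a smooth map $\varsigma_n:O_n\to\operatorname{int}\Omega$ with $M_n\varsigma_n(y)=y$. To obtain it, glue local affine sections by a partition of unity, using convexity.

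Let $\omega_n$ be a smooth probability density on $\ker M_n$, supported in a sufficiently small ball about 0. Push $\varphi_{n,\gamma}(y)\,\omega_n(v)$ forward by the map

$$(y,v)\mapsto A_n(\tau)\big(\varsigma_n(y)+v\big),$$

which is a diffeomorphism onto its image. The resulting function $\Xi_{n,\gamma}$ is small in $\operatorname{int}\Omega$ and satisfies $M_n(\tau)_\#\Xi_{n,\gamma}=\varphi_{n,\gamma}$.

Surjectivity in (i) persists for small $\tau$. So there are forms $Q_{n,\gamma}$ of degree $\ell$, continuous in $\tau$, with

$$Q_{n,\gamma}(M_i(\tau)^\top z)=\mathbf 1_{\{i=n\}}\,z^\gamma .$$

The Fourier identity $\widehat{M_\#\Xi}(z)=\widehat\Xi(M^\top z)$ then gives

$$M_i(\tau)_\#\big(Q_{n,\gamma}(\partial)\,\Xi_{n,\gamma}\big)=\mathbf 1_{\{i=n\}}\,\partial^\gamma\varphi_{n,\gamma}.$$

Consequently

$$\rho_\tau=\sigma_\tau+\eta_\tau+\sum_{n,\gamma}Q_{n,\gamma}(\partial)\,\Xi_{n,\gamma}$$

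has exactly the required projections, and in particular has mass 1.

The terms added to $\sigma_\tau$ tend uniformly to 0 and are supported in a fixed compact subset of $\operatorname{int}\Omega$. On that subset $\sigma_\tau$ is bounded away from 0 for small $\tau$, and elsewhere it is nonnegative. So $\rho_\tau\ge0$. ∎

### A.6. Lower bounds

**Proof of Theorem 3.** Choose $\ell\ge2$ with $Ns_\ell\le g_\ell$. Apply (6) with $U_j=0$. For generic $(B,T)$ and each $j\le\ell$, the image of $F_j\mapsto(F_j(M_n^\top z))_n$ has codimension at most $(Ns_j-g_j)_+$. In particular, hypothesis (i) of Lemma 7 holds.

Keep $B$ fixed and consider the map

$$(F_1,\dots,F_{\ell-1},T)\mapsto\big(F_j(M_n^\top z)\big)_{j<\ell,\ n\le N}.$$

At a generic model its rank is locally constant. Its fiber is therefore a manifold whose tangent space is the kernel of the differential. Variations of the $F_j$ alone span a subspace of the target of codimension at most $\Delta(N)$. So the velocities $\dot T$ of curves in the fiber form a space of dimension at least $NR-\Delta(N)$.

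In case (a) this dimension exceeds $R^2$. Choose a curve with $\dot T\notin\{TE:E\in\mathbb R^{R\times R}\}$. The column space of $T(\tau)$ then moves with nonzero velocity in the Grassmannian.

In case (b) the dimension exceeds $R$. Choose a curve with $\dot T\ne TE$ for every diagonal $E$. After the columns are rescaled to make the first row $\mathbf 1$, the curve still has nonzero velocity. It therefore leaves the finite set of normalized matrices equivalent to $T$.

In both cases Lemma 7 turns the curve into models $(B,T(\tau),\rho_\tau)$ with identical feature distributions.

Finally, the perturbations used in Step 2 of Lemma 7 show that the moments of diffuse densities, up to any fixed order, fill a nonempty open set. No nonzero polynomial can therefore vanish on all these non-identifiable models. Hence $N^*>N$. ∎

**Proof of the lower bound in Theorem 1.** Let $R^2<N\le(1-\varepsilon)\Lambda$. Since $g_j/s_j$ is increasing, the positive terms of $\Delta(N)$ form an initial segment. If its length is $j\ge0$, then

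$$\Delta(N)=Np_j-(g_1+\dots+g_j).$$

We show that this is less than $NR-R^2$ for large $R$.

- If $j\le2$, then $p_j\le R-1$, and $N>R^2$ suffices.
- If $3\le j<k$, then $p_j\le R$, and $g_3>R^2$ suffices.
- If $j\ge k$ and $C\ge2$, then (10) and (11) give $g_{k+1}/s_{k+1}\sim h_k/C$. This exceeds $N$, so $j=k$. The required inequality follows from $Nc\le(1-\varepsilon+o(1))h_k<g_k-R^2$.
- If $j\ge k$ and $C=1$, write $j=R+i$ with $i\ge1$. We need $iN<\binom{2R+i}{R}-1-R^2$. Put $u_i=\binom{2R+i}{R}/i$. Then $u_1=\Lambda$ and $u_2=\Lambda(R+1)/(R+2)$. Also $u_{i+1}\ge u_i$ exactly when $R(i-1)\ge i+1$, which holds for $i\ge2$ and $R\ge3$. So $u_i\ge(1-o(1))\Lambda$ uniformly in $i$, and the inequality follows.

Theorem 3(a) now applies. Together with Section A.4, this proves (4). ∎

**Proof of Proposition 1.** Take $\ell=k'$, which is at least 2. By (6), hypothesis (i) of Lemma 7 holds generically. Fix $B$, $t_1,\dots,t_{N-1}$ and $F_1,\dots,F_{\ell-1}$.

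The moments of $\mu_N$ of order less than $\ell$ are $p_{\ell-1}<R$ polynomial functions of $t_N$. At a generic point their common level set contains a smooth curve with velocity $v\ne0$. Lemma 7 realizes this curve with all feature distributions unchanged. Along it, $\langle\beta,t_N\rangle$ varies whenever $\langle\beta,v\rangle\ne0$. ∎
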